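# A Nearly Tight Bound on the Memory–Surprisal Tradeoff from Branching Continuations

Claude

*Autonomous unpublished manuscript*

**Contents**

1 Formal Results and Proofs
- 1.1 Mathematical Setting
- 1.2 The Branching Bound
- 1.3 Achievability of the Bound
- 1.4 Tightness under Information Locality

2 Examples with Explicit Calculations
- 2.1 Exponential Improvement for a Lookup Language
- 2.2 Sharp Asymptotics for Hidden Markov Models
- 2.3 Polynomial Loss in Accuracy not Avoidable

# 1 Formal Results and Proofs

This section strengthens the Information Locality Bound of Hahn, Degen, and Futrell (2021) and proves a converse to the stronger bound. Their bound measures what one continuation of a text reveals about its past. We measure what many independent continuations of the same past reveal.

The new bound contains theirs, can be exponentially larger, and is exact at optimal prediction for every stationary process (Theorem 1 and Section 2.1). We then construct a finite-state listener that nearly attains it (Theorem 2). For example, for any distribution over sentences of length at most $L$ on a fixed vocabulary, the bound gives the optimal memory to within $O(\log L)$ bits, once the excess surprisal $\varepsilon$ is rescaled by a factor $L^{O(1)}\log(1/\varepsilon)$. A power of $L$ is necessary here (Section 2.3).

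## 1.1 Mathematical Setting

The first two ingredients are those of Hahn et al. (2021, Supplementary Information, Section 1.1). Logarithms have base 2.

### 1.1.1 Ingredient 1: The Language

A language is a stationary process $W=(w_t)_{t\in\mathbb Z}$ over a finite vocabulary $V$ with $|V|\ge2$. Write

$$S_\infty=H[w_1|w_{\le0}],\qquad I_t=I[w_t:w_0|w_{1\dots t-1}].$$

Prediction from the last $L$ words has average surprisal $S_\infty+\sum_{t>L}I_t$. The chain rule therefore gives

$$I[w_{\le0}:w_{1\dots T}]=\sum_{t\ge1}\min(t,T)\,I_t,\tag{1}$$

$$\sigma_L:=I[w_{\le0}:w_{\ge1}|w_{1-L\dots0}]=\sum_{t>L}(t-L)\,I_t.\tag{2}$$

### 1.1.2 Ingredient 2: The Listener

A listener has memory states $m_{t+1}=M(w_t,m_t)$ such that $(w_t,m_t)_{t\in\mathbb Z}$ is stationary. Its memory cost is $H_M=H[m_t]$ and its average surprisal is $S_M=H[w_t|m_t]$. The tradeoff curve is

$$H^*(\varepsilon)=\inf\{H_M: S_M\le S_\infty+\varepsilon\}.$$

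Storing the last $L$ words shows that

$$H^*\Big(\sum_{t>L}I_t\Big)\le L\log|V|,\tag{3}$$

so $H^*(\varepsilon)$ is finite for $\varepsilon>0$.

If $H_M<\infty$, the 'No Mindreading' condition

$$m_1\perp w_{\ge1}\mid w_{\le0}\tag{4}$$

holds automatically. Indeed, $m_{T+1}$ is a function of $m_1$ and $w_{1\dots T}$, so

$$H[m_1|w_{\le0}]=H[m_{T+1}|w_{\le T}]\le H[m_1|w_{\le T}].$$

Hence $I[m_1:w_{1\dots T}|w_{\le0}]=0$ for every $T$.

### 1.1.3 Ingredient 3: Branching Continuations

Given the past $w_{\le0}$, draw continuations $Y^1,\dots,Y^n\in V^T$ from $P(w_{1\dots T}|w_{\le0})$, independently of each other and of the actual future. Define

$$E_{n,T}=I[w_{\le0}:Y^1,\dots,Y^n]=H[Y^1,\dots,Y^n]-nTS_\infty,$$

with $E_{0,T}=0$. The **branching bound** is

$$B(\varepsilon)=\sup_{n\ge0,\;T\ge1}\big(E_{n,T}-nT\varepsilon\big).\tag{5}$$

Like $I_t$, the quantity $E_{n,T}$ is a difference of entropies of text sampled from the language. It involves no optimization over encodings.

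## 1.2 The Branching Bound

The theorem of Hahn et al. states that $H_M\le\sum_{t\le T}tI_t$ implies $S_M\ge S_\infty+\sum_{t>T}I_t$. By (1), this follows from the case $n=1$ of the next result.

Let $\xi_t$ be the conditional law of $w_{\ge t}$ given $w_{<t}$. Let $C_\mu=H[\xi_1]$ be the statistical complexity, taken to be infinite if $\xi_1$ is not discrete.

**Theorem 1.** *For all positive integers $n,T$, every listener satisfies*

$$H_M+nT\,(S_M-S_\infty)\ge E_{n,T}.\tag{6}$$

*Thus $H^*(\varepsilon)\ge B(\varepsilon)$ for all $\varepsilon\ge0$. Moreover, for every language,*

$$\lim_{\varepsilon\to0}B(\varepsilon)=B(0)=H^*(0)=C_\mu.\tag{7}$$

*Proof.* Call a variable $Z$ a *summary* if $Z\perp w_{\ge1}\mid w_{\le0}$. Its distortion is

$$D_T(Z)=I[w_{\le0}:w_{1\dots T}|Z]=H[w_{1\dots T}|Z]-TS_\infty .$$

Draw $Y=(Y^1,\dots,Y^n)$ independently of $Z$ given the past. Each pair $(Z,Y^i)$ has the law of $(Z,w_{1\dots T})$. Data processing and subadditivity give

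$$H[Y]=I[Y:Z]+H[Y|Z]\le I[w_{\le0}:Z]+nH[w_{1\dots T}|Z].$$

Subtracting $nTS_\infty$, we obtain

$$E_{n,T}\le I[w_{\le0}:Z]+nD_T(Z).\tag{8}$$

For (6) we may assume $H_M<\infty$, so that $m_1$ is a summary by (4). Since $m_t$ is a function of $m_1$ and $w_{1\dots t-1}$,

$$H[w_{1\dots T}|m_1]\le\sum_{t=1}^TH[w_t|m_t]=TS_M.$$

Taking $Z=m_1$ in (8) proves (6).

For (7), draw infinitely many continuations of infinite length. Their mutual information with the past is $\sup_{n,T}E_{n,T}=B(0)$. By the law of large numbers they determine $\xi_1$ almost surely, and so does the past. Hence $B(0)\ge C_\mu$.

Conversely, $\xi_{t+1}$ is obtained from $\xi_t$ by conditioning on $w_t$. Thus $m_t=\xi_t$ is a listener with $S_M=S_\infty$, and $B(0)\le H^*(0)\le C_\mu$. Finally, $\sup_{\varepsilon>0}B(\varepsilon)=B(0)$ by exchanging suprema. □

**Relation to Earlier Bounds** The optimality of $\xi_t$ at zero excess surprisal is classical (Shalizi and Crutchfield, 2001). The state-size bound of Chen et al. (2025), like that of Hahn et al., uses a single continuation. Feng and Meng (2026, Theorem 4.2) bound the number of states by quantizing the next-word distribution. Section 2.1 gives a language on which (6) is exponentially larger than all three of these bounds.

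Predictive rate–distortion theory minimizes $I[w_{\le0}:Z]$ over summaries of given distortion (Still et al., 2010; Marzen and Crutchfield, 2016). Imposing $D_T(Z)\le T\varepsilon$ and maximizing over $T$ gives a variational quantity between $B(\varepsilon)$ and $H^*(\varepsilon)$. Its optimizers need not be updatable word by word, so it provides no upper bound on $H^*$. The next section supplies such an upper bound.

## 1.3 Achievability of the Bound

Here we build a listener whose memory is close to the branching bound. The only property of the language that we use is the size of the tail sum (2).

**Theorem 2.** *Let $0<\eta,\delta\le1$. Let $L\ge1$ satisfy $\sigma_L\le\delta$, and put $T=\lceil L^2\log|V|\rceil$. Then there is a listener with finitely many states such that*

$$S_M\le S_\infty+\frac{320}{\eta^4}\,\delta\log\frac{|V|}{\delta}\tag{9}$$

*and*

$$H_M\le(1+\eta)^4\,B\Big(\frac{\delta}{T^2}\Big)+\log\frac{T}{\eta^4}+23.\tag{10}$$

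The proof first compresses the past into a set of sampled continuations. Related comparisons between the information in $n$ samples and lossy compression appear in Haussler and Opper (1997) and Jeon and Van Roy (2022). The main task is then to maintain this summary without access to the past. We do so by comparing the listener with one that may look ahead. The errors add across positions, much as in tensor-train truncation (Oseledets, 2011).

**Tools** We use the Strong Functional Representation Lemma (Li and El Gamal, 2018, Theorem 1). For variables $X,Y$ in Polish spaces with $I[X:Y]<\infty$, it provides a variable $U$ independent of $X$ and a function $g$ such that $Y=g(X,U)$ and

$$H[Y|U]\le I[X:Y]+\log(I[X:Y]+1)+4.\tag{11}$$

We also use the Hellinger metric, $h(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. Its square is convex, at most 2, and at most $D_{\rm KL}(P\|Q)$. For every event $A$, we have $|\sqrt{P(A)}-\sqrt{Q(A)}|\le h(P,Q)$.

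Put $\Lambda=\log(|V|/\delta)\ge1$. If $p,q$ are distributions on $V$ with $q\ge\delta/|V|$, then

$$D_{\rm KL}(p\|q)\le6\Lambda\,h(p,q)^2.\tag{12}$$

This is a standard type of estimate (cf. Birgé and Massart, 1998). It follows by averaging

$$2v^2\ln v-v^2+1\le\big(3+\max(0,2\ln v)\big)(v-1)^2$$

under $q$, with $v^2=p/q$. For $v\le1$, this inequality follows from $\ln v\le v-1$. For $v\ge1$, write $v^2\ln v=(v-1)^2\ln v+(2v-1)\ln v$ and apply $\ln v\le v-1$ to the last term.

*Proof of Theorem 2.*

**Step 1: Summarizing the Past** Put $\varepsilon'=\delta/T^2$. Let $n\ge0$ be the least integer with

$$E_{n+1,T}-E_{n,T}\le(1+1/\eta)\,T\varepsilon'.$$

It exists because $B(\varepsilon')\le H^*(\varepsilon')<\infty$. By minimality, $E_{n,T}\ge n(1+1/\eta)T\varepsilon'$. Therefore

$$B(\varepsilon')\ge E_{n,T}-nT\varepsilon'\ge \frac{E_{n,T}}{1+\eta}.$$

Let $Y=(Y^1,\dots,Y^n)$. The actual future can serve as $Y^{n+1}$, so

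$$D_T(Y)=E_{n+1,T}-E_{n,T}\le2T\varepsilon'/\eta.$$

Apply (11) to write $Y=g(w_{\le0},U)$, taking $U$ independent of $W$. For each value $u$, the summary $Z^u=g(w_{\le0},u)$ is a function of the past with finitely many values. Using $\log x\le\eta x+\log(1/\eta)$, and the fact that conditioning on $U$ reduces entropy, we get

$$\mathbb E_u H[Z^u]\le(1+\eta)^2B(\varepsilon')+\log\frac1\eta+5,\qquad \mathbb E_u D_T(Z^u)\le\frac{2\delta}{\eta T}.\tag{13}$$

**Step 2: Tracking the Summary** Fix $u$ until Step 5. Let $Z_t=g(w_{<t},u)$, discarding values of probability zero, and put

$$D=D_T(Z_1),\qquad\Delta=\sigma_L+TD.$$

We define two laws $Q$ and $R$ for $(W,z_1,\dots,z_T)$. Under both, $W$ is the language. Given $W$, the $z_t$ are drawn successively:

$$\begin{aligned}
Q:&\quad z_1\sim P(Z_1\mid w_{1-L\dots0}),&&z_{t+1}\sim P(Z_{t+1}\mid Z_t=z_t,\;w_t),\\
R:&\quad z_1\sim P(Z_1\mid w_{1-L\dots T}),&&z_{t+1}\sim P(Z_{t+1}\mid Z_t=z_t,\;w_{t\dots T}).
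\end{aligned}$$

Conditional laws given null events are chosen arbitrarily. The procedure $Q$ can be run incrementally, while $R$ looks ahead.

Under $R$, the pair $(z_1,w_{1-L\dots T})$ has the law of $(Z_1,w_{1-L\dots T})$. By induction, $(z_t,z_{t+1},w_{t\dots T})$ has the law of $(Z_t,Z_{t+1},w_{t\dots T})$. In particular,

$$(z_t,w_t)\text{ has the law of }(Z_t,w_t)\text{ under }R,\qquad1\le t\le T.\tag{14}$$

The chain rule for relative entropy now gives

$$D_{\rm KL}(R\|Q)=I[Z_1:w_{1\dots T}|w_{1-L\dots0}]+\sum_{t=1}^{T-1}I[Z_{t+1}:w_{t+1\dots T}|Z_t,w_t].$$

The first term is at most $\sigma_L$. Since $Z_{t+1}$ is a function of $(w_{<t},w_t)$, the $t$-th summand is at most

$$I[w_{<t}:w_{t+1\dots T}|Z_t,w_t]\le I[w_{<t}:w_{t\dots T}|Z_t]\le D,$$

where the last step uses stationarity. Thus

$$D_{\rm KL}(R\|Q)\le\Delta-D.\tag{15}$$

**Step 3: Controlling Surprisal** Fix $t\le T$. Write $p_t=P(w_t=\cdot\,|w_{<t})$ and $q_z=P(w_t=\cdot\,|Z_t=z)$. Let $Q'$ and $R'$ be the marginals of $Q$ and $R$ on $(w_{<t},z_t,w_t)$.

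Under $Q'$, the conditional law of $w_t$ given $(w_{<t},z_t)$ is $p_t$. Let $Q''$ be obtained by replacing this conditional law with $q_{z_t}$. By (14) and (15),

$$\begin{aligned}
D_{\rm KL}(R'\|Q'')&=D_{\rm KL}(R'\|Q')+\mathbb E_R\log\frac{p_t(w_t)}{q_{z_t}(w_t)}\\
&=D_{\rm KL}(R'\|Q')+H[w_t|Z_t]-S_\infty\;\le\;\Delta,
\end{aligned}$$

because $H[w_t|Z_t]-S_\infty=D_1(Z_1)\le D$. So $Q'$ and $Q''$ are both within Hellinger distance $\sqrt\Delta$ of $R'$, and

$$\mathbb E_Q\,h(p_t,q_{z_t})^2=h(Q',Q'')^2\le4\Delta.$$

Let $\tilde q_z=(1-\delta)q_z+\delta/|V|$. Convexity of $h^2$ and (12) give

$$\mathbb E_Q\,D_{\rm KL}(p_t\|\tilde q_{z_t})\le6\Lambda(4\Delta+2\delta).\tag{16}$$

**Step 4: Controlling Memory** Under $Q$, rare and costly values of $z_t$ may occur too often. We let the procedure give up when it reaches such a value.

Let $A_0$ be the sure event. For $t=1,\dots,T$, call a value $z$ *bad at time $t$* if

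$$Q(A_{t-1},\,z_t=z)>(1+\eta)\,R(A_{t-1},\,z_t=z).$$

Let $A_t$ be the event that $A_{t-1}$ holds and $z_t$ is not bad at time $t$. Put $\hat z_t=z_t$ on $A_t$, and $\hat z_t=\bot$ otherwise. The sequence $\hat z_t$ can still be generated incrementally, with $\bot$ as an absorbing state.

The complement $A_T^c$ is a disjoint union of events $A_{t-1}\cap\{z_t=z\}$ with $z$ bad at time $t$. Hence $Q(A_T^c)\ge(1+\eta)R(A_T^c)$, and

$$\sqrt\Delta\ge h(Q,R)\ge\big(1-(1+\eta)^{-1/2}\big)\sqrt{Q(A_T^c)}\ge\frac\eta4\sqrt{Q(A_T^c)}.$$

The procedure therefore gives up with probability at most $16\Delta/\eta^2$.

By construction and (14), $Q(\hat z_t=z)\le(1+\eta)P(Z_1=z)$ for all $z\ne\bot$. We bound the entropy of $\hat z_t$ by its cross-entropy against the distribution that gives mass $1/2$ to $\bot$ and $P(Z_1=z)/2$ to $z$:

$$H_Q[\hat z_t]\le1+(1+\eta)H[Z_1].\tag{17}$$

Now predict with $\tilde q_z$ in state $z$, and uniformly in state $\bot$. Under $Q$, the law of $w_t$ given $(w_{<t},z_{1\dots t})$ is $p_t$. So (16) gives

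$$H_Q[w_t|\hat z_t]-S_\infty\le6\Lambda(4\Delta+2\delta)+\frac{16\Delta}{\eta^2}\log|V|\le\frac{40\Lambda}{\eta^2}(\Delta+\delta).\tag{18}$$

**Step 5: Removing Randomness** Let $\omega$ consist of $u$ and independent seeds for the $T$ draws made by $Q$. It is independent of $W$. For fixed $\omega$, the procedure is deterministic:

$$\hat z_1=F_0(w_{1-L\dots0}),\qquad\hat z_{t+1}=F_t(\hat z_t,w_t).\tag{19}$$

For these maps, define the nonnegative quantities

$$H_\omega=\frac1T\sum_{t=1}^TH[\hat z_t],\qquad\varepsilon_\omega=\frac1T\sum_{t=1}^TH[w_t|\hat z_t]-S_\infty.$$

Conditioning on the seeds can only reduce the entropies in (17) and (18). By (13), $\mathbb E_u(\Delta+\delta)\le4\delta/\eta$. Therefore

$$\begin{aligned}
\mathbb E\,H_\omega&\le H_0:=1+(1+\eta)^3B(\varepsilon')+(1+\eta)\big(\log(1/\eta)+5\big),\\
\mathbb E\,\varepsilon_\omega&\le\varepsilon_0:=160\,\eta^{-3}\delta\Lambda .
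\end{aligned}$$

Some $\omega$ thus satisfies $H_\omega/H_0+\eta\,\varepsilon_\omega/\varepsilon_0\le1+\eta$. Fix it. Then

$$H_\omega\le(1+\eta)^4B(\varepsilon')+4\log\frac1\eta+22,\qquad\varepsilon_\omega\le320\,\eta^{-4}\delta\Lambda.\tag{20}$$

**Step 6: Assembling the Listener** Divide time into blocks of $T\ge L$ words, with a uniformly random offset independent of $W$. Run (19) in each block.

Before the $t$-th word of a block, the memory state is $(t,\hat z_t,b_t)$. The buffer $b_t$ holds those of the block's last $L$ words that have already been read. When the last word arrives, it and the buffer form the window that $F_0$ needs for the next block.

The update is thus a single deterministic function of state and word. Because the offset is uniform, the joint process is stationary. Charging for the counter and the buffer, we get

$$H_M\le\log T+H_\omega+\frac1T\sum_{j<L}j\log|V|\le\log T+H_\omega+\frac12.$$

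Also $S_M\le S_\infty+\varepsilon_\omega$. With (20), this proves (9) and (10). □

**Other Costs and Production** Under (4), the proof of (6) applies with $I[m_1:w_{\le0}]$ in place of $H_M$, and this cost is at most $H_M$. So (6), (9) and (10) also hold for the mutual-information cost. They hold for speakers too, since the least divergence of a speaker's output from the language is $S_M-S_\infty$ (Hahn et al., 2021, Supplementary Information, Section 1.4).

## 1.4 Tightness under Information Locality

We now express the gap between $B$ and $H^*$ in terms of the decay of $I_t$. In each case below, $H^*(\varepsilon)\ge B(\varepsilon)$ by Theorem 1.

**Corollary 3.**

*(a) Suppose $I_t=0$ for $t>L$, and put $K=2L\log|V|$. There is an absolute constant $C$ such that, for $0<\varepsilon\le1/2$,*

$$H^*(\varepsilon)\le B\Big(\frac{\varepsilon}{K^C\log(1/\varepsilon)}\Big)+6\log K+38.$$

*(b) If $I_t$ decays exponentially, there is a constant $C$ such that, as $\varepsilon\to0$,*

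$$H^*(\varepsilon)\le B\Big(\frac{\varepsilon}{\log^C(1/\varepsilon)}\Big)+O\Big(\log\log\frac1\varepsilon\Big).$$

*(c) If $I_t=O(t^{-a})$ with $a>2$, then for every $b>\frac{a+2}{a-2}$, as $\varepsilon\to0$,*

$$H^*(\varepsilon)\le(1+o(1))\,B(\varepsilon^b)+O\Big(\log\frac1\varepsilon\Big).$$

*Proof.* We apply Theorem 2, using $(1+\eta)^4\le1+15\eta$.

For (a), take $\eta=1/K$ and $\delta=\varepsilon/(K^{18}\log(1/\varepsilon))$. Then $\Lambda\le21K\log(1/\varepsilon)$, so the excess in (9) is at most $6720K^{-13}\varepsilon\le\varepsilon$. We have $T\le K^2$, and $B\le K$ by (3). Now (10) gives the claim.

For (b) and (c), take $\eta=1/\log(1/\varepsilon)$ and $\delta=\varepsilon/\log^6(1/\varepsilon)$. The excess in (9) is then at most $\varepsilon$ for small $\varepsilon$. In (b), we may take $L=O(\log(1/\varepsilon))$, and $\eta B(\delta/T^2)=O(1)$ by (3). In (c), $\sigma_L=O(L^{2-a})$, so we may take $L=O(\delta^{-1/(a-2)})$. Then $\delta/T^2\ge\varepsilon^b$ for small $\varepsilon$. □

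**Scope** Part (a) covers every language of independent sentences with at most $L$ symbols each, counting an end-of-sentence marker. Independent sentences are the model used in the corpus studies of Hahn et al. When $\sum_ttI_t=\infty$, Theorem 1 still holds, but Theorem 2 does not apply and we claim no converse for $\varepsilon>0$.

# 2 Examples with Explicit Calculations

Here we evaluate the bounds on three families of processes. The first two measure the gain over earlier bounds, and the third shows a limit on any converse. In the examples built from sentences, the sentences are independent and have a fixed length $\ell$. The number $J$ of symbols already read in the current sentence is then uniform on $\{0,\dots,\ell-1\}$ and is a function of the past.

## 2.1 Exponential Improvement for a Lookup Language

This example adapts the index problem of one-way communication (Kremer et al., 1999). Let $k\ge64$ be a power of two. A sentence consists of $k$ fair bits $x_1\dots x_k$, then $\log k$ fair bits spelling an index $i$, then the answer $x_i$, and then an end marker. Thus $\ell=k+\log k+2$.

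**Earlier Bounds** Given $J$, the future symbols other than the current answer are jointly independent of the past. Hence $E_{1,T}\le\log\ell+1$ for all $T$. The single-continuation bounds therefore demand at most $\log\ell+1$ bits, at any accuracy. The next-word distribution takes only four values, so quantizing it demands at most two bits.

**Branching Bound** Take $n=k$ and $T=\ell$. Given $J=j\le k$, the continuations query $k$ independent uniform indices. Each of the $j$ bits already read is revealed with probability at least $1-1/e$. So

$$E_{k,\ell}\ge I[w_{\le0}:Y^1,\dots,Y^k|J]\ge\frac{1-1/e}{\ell}\sum_{j=0}^kj\ge\frac k4.$$

It follows that

$$H^*\Big(\frac1{8\ell}\Big)\ge B\Big(\frac1{8\ell}\Big)\ge\frac k8.$$

This is optimal up to a constant factor, by (3).

**Left–Right Asymmetry** The Information Locality Bound is unchanged when the process is reversed. The branching bound does change. In the reversed lookup language, a listener predicts optimally by storing the position, the answer and the index. There, $B(\varepsilon)\le2\log\ell+1$ for all $\varepsilon$.

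## 2.2 Sharp Asymptotics for Hidden Markov Models

Let $w_t$ be a function of a stationary Markov chain $s_t$ with $k$ states and all transition probabilities at least $\rho>0$. Then $E_{1,T}\le\log k$, so the Information Locality Bound stays bounded as $\varepsilon\to0$.

Let $\pi\in\mathbb R^{V^k}$ be the conditional law of $w_{1\dots k}$ given the past. Let $G(\varepsilon)$ be the entropy of the cell containing $\pi$ in the grid of side $\sqrt\varepsilon$.

**Corollary 4.** *As $\varepsilon\to0$,*

$$B(\varepsilon)=G(\varepsilon)+O(1),\qquad H^*(\varepsilon)=B(\varepsilon)+O\Big(\log\log\frac1\varepsilon\Big).$$

*In particular, if $\pi$ has information dimension $d$, then $H^*(\varepsilon)=(d/2+o(1))\log(1/\varepsilon)$.*

*Proof.* Since the grid has fixed dimension,

$$|G(\varepsilon/c)-G(\varepsilon)|=O(\log 2c)\qquad\text{for }c\ge1.\tag{21}$$

For the lower bound on $B$, take $n=\lceil1/\varepsilon\rceil$ and $T=k$. The empirical distribution $\hat\pi$ of the continuations satisfies $\mathbb E\|\hat\pi-\pi\|_2^2\le\varepsilon$. The difference between the integer cell indices of $\hat\pi$ and $\pi$ thus has bounded second moment, and hence bounded entropy. So $E_{n,k}\ge G(\varepsilon)-O(1)$, while $nk\varepsilon=O(1)$.

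For the upper bound, let $P_s$ be the law of the future given $s_1=s$, and put $P_\nu=\sum_s\nu_sP_s$ for $\nu\in\mathbb R^k$. Given the past, the future has law $P_\mu$ for a belief vector $\mu$ with entries at least $\rho$.

Let $N_j$ be the subspace of those $\nu$ for which $P_\nu$ vanishes on all strings of length $j$. These subspaces decrease. They satisfy $N_{j+1}=\{\nu:\nu A_v\in N_j\text{ for all }v\in V\}$, where $A_v$ is the transition matrix with the rows of states not emitting $v$ set to zero. Once two consecutive subspaces agree, all later ones agree. So $N_j=N_k$ for $j\ge k$.

Suppose beliefs $\mu,\mu'$ give the same cell. Let $\nu$ be the component of $\mu-\mu'$ orthogonal to $N_k$. Then $P_\mu-P_{\mu'}=P_\nu$ and $\|\nu\|_2^2=O(\varepsilon)$. For every $T$, Cauchy–Schwarz gives

$$\sum_{y\in V^T}\frac{P_\nu(y)^2}{P_{\mu'}(y)}\le\sum_s\frac{\nu_s^2}{\mu'_s}=O(\varepsilon).$$

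This $\chi^2$-divergence bounds the relative entropy up to a constant. The cell $Z$ therefore has $D_T(Z)\le c\varepsilon$, with $c\ge1$ independent of $T$ and $\varepsilon$. By (8), $B(c\varepsilon)\le G(\varepsilon)$. With (21), this proves the first claim.

For functions of finite Markov chains with positive transition probabilities, $H[w_{L+1}|w_{1\dots L}]$ converges exponentially fast to $S_\infty$ (Birch, 1962). Corollary 3(b) and (21) now give the second claim. □

**Comparison** Marzen and Crutchfield (2017) give an upper bound of about $d\log(1/\varepsilon)$ for summaries that need not be updatable, with $d$ the information dimension of the belief. Feng and Meng (2026, Theorem 4.1) measure memory by the logarithm of the number of states. They obtain the order $\log(1/\varepsilon)$ for two hidden states, with different coefficients in the upper and lower bounds. Corollary 4 gives the exact coefficient for the entropy cost and any number of hidden states.

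## 2.3 Polynomial Loss in Accuracy not Avoidable

We show that Corollary 3(a) fails for every $C<1/7$. We do not determine the best exponent. The example is a variant of the hide-and-seek problem (Shamir, 2014), analyzed by a hybrid argument in the style of Nisan and Zuckerman (1996).

**The Language** Let $r$ be large and $k=r^6$. Each sentence has a hidden uniform index $\theta\in\{1,\dots,k\}$ and consists of $r$ rounds and an end marker. Round $j$ consists of a fresh table $x^j$ of $k$ fair bits, then $k$ blanks, and then the answer $y_j=x^j_\theta$. Thus $|V|=4$ and $\ell=r(2k+1)+1=\Theta(r^7)$. We prove

$$B\Big(\frac{2\log k+6}{\ell}\Big)=O(\log r),\qquad H^*\Big(\frac r{2\ell}\Big)\ge r.\tag{22}$$

The two accuracies differ by a factor of order $\ell^{1/7}/\log\ell$, which gives the assertion about $C$.

**A Small Summary** Let $Z$ record $J$. If the completed rounds of the current sentence determine $\theta$, let $Z$ also record $\theta$, together with entry $\theta$ of the current table if it has been read. Then $H[Z]=O(\log r)$.

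Only answers contribute to $I[w_{\le0}:w_t|Z,w_{1\dots t-1}]$. The word $w_t$ is the answer of round $j$ with probability $1/\ell$. In that case, at least $(j-2)/2$ earlier rounds of its sentence lie wholly on the same side of the boundary between past and future. Except with probability $k2^{-(j-2)/2}$, these rounds determine $\theta$, and then $(Z,w_{1\dots t-1})$ determines $w_t$. Hence

$$D_T(Z)\le\frac T\ell\sum_{j\ge1}\min\big(1,k2^{-(j-2)/2}\big)\le\frac{T(2\log k+6)}\ell.$$

By (8), the first part of (22) follows.

**No Small Listener** Suppose $H_M\le r$, and condition on a sentence starting at time 1. By (4), $m_1$ is independent of this sentence, and we may take it independent of the sentence and $\theta$ jointly.

The entropies of the $\ell$ states in the sentence sum to at most $\ell r$. Among the states just before the blanks of round $j$, let $a_j$ be one of least entropy. Then

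$$\sum_jH[a_j]\le\ell r/k\le3r^2.$$

The state $a_1$ is a function of $(m_1,x^1)$, and $a_j$ is a function of $(a_{j-1},y_{j-1},x^j)$ for $j\ge2$.

Modify these functions to output an absorbing failure symbol in place of any value that has probability below $2^{-r^3}$ under the law of $a_j$. The modified states $\tilde a_j$ take at most $2^{r^3}+1$ values on any input. By Markov's inequality, they all agree with the $a_j$ except with probability at most $3/r$.

Let $a'_j$ be the modified states when the answers are replaced by fresh fair bits $y'_j$. Then $\theta$ is independent of $(a'_j,x^j)$, so

$$I[x^j_\theta:(a'_j,\theta)]=\frac1k\sum_{i=1}^kI[x^j_i:a'_j]\le\frac{r^3+1}k\le\frac2{r^3}.$$

By Pinsker's inequality, $(\theta,a'_j,x^j_\theta)$ is within total variation distance $r^{-3/2}$ of $(\theta,a'_j,y'_j)$.

The same random map sends $(\theta,\tilde a_{j-1},y_{j-1})$ to $(\theta,\tilde a_j,y_j)$, and sends $(\theta,a'_{j-1},y'_{j-1})$ to $(\theta,a'_j,x^j_\theta)$. By induction from $\tilde a_1=a'_1$, the triple $(\theta,\tilde a_j,y_j)$ is within $jr^{-3/2}$ of $(\theta,a'_j,y'_j)$.

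So no function of $a_j$ guesses $y_j$ with probability above $1/2+3/r+r^{-1/2}$. Fano's inequality gives $H[y_j|a_j]\ge1-o(1)$, uniformly in $j$.

The state just before $y_j$ is a function of $a_j$, and each table bit costs one bit of surprisal. Therefore

$$\ell S_M\ge rk+(1-o(1))\,r,\qquad\text{whereas}\qquad\ell S_\infty\le rk+\log k.$$

For large $r$, this gives $S_M-S_\infty>r/(2\ell)$, which proves the second part of (22). □
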